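# Invariant inference under prior near-ignorance: sure loss, imprecision and the growth of the symmetry group

Claude

*Autonomous unpublished manuscript*

This paper studies how imprecise an inference must be in order to respect the symmetries of the sampling model and to avoid sure loss in Walley's sense. We assume that a locally compact group acts transitively on the parameter space with compact stabilizers, and that the likelihood is positive, continuous and has integrable local suprema. An inference assigns a set of posterior distributions to each sample; it need not come from priors. We first prove that every invariant inference that avoids sure loss contains the posterior of a proper prior, up to an error whose expectation is arbitrarily small uniformly in the parameter. We deduce that, for compactly generated groups and likelihoods with an exponential moment, the imprecision can be made arbitrarily small if and only if the group has subexponential growth. Amenability, the classical criterion, is therefore not enough. For asymptotically normal likelihoods with exponential tails, and Lie groups with a simply transitive, simply connected solvable subgroup, we find the least imprecision to first order. It is $\kappa/\sqrt{2\pi n}$, where $\kappa$ is computed from the roots of the Lie algebra, and near-ignorance sets of proper priors approach it. We also show that the conjugate near-ignorance model for a normal mean incurs sure loss exactly when the dimension is at least two.

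**Keywords:** Prior ignorance, invariance, sure loss, lower and upper expectations, growth of groups.

**AMS Subject Classification:** 62A01; 62F15; 22D05.

## 1. Introduction

When nothing is known about the parameter $w$ of a sampling model, two requirements are commonly placed on the inference. The first is invariance: conclusions should not depend on arbitrary choices such as an origin or a unit of measurement. The second is that the prior should make no commitment about the quantities of interest. This leads to Walley's near-ignorance sets of priors [1–3].

Benavoli and Zaffalon [4] joined the two requirements in four properties: invariance, near-ignorance, learning and convergence. They showed that in exponential families with natural parameter space $\mathbb R^k$ these hold for the priors $\exp(\ell^Tw)$, with $\ell$ ranging over a bounded convex neighbourhood of the origin. Two questions remain. That neighbourhood may be arbitrarily small, so one would like to know whether any definite amount of imprecision is ever necessary. Moreover, the priors are improper, so coherence, which holds for the earlier model [5], is no longer guaranteed. We show that the two questions are linked: together with invariance, coherence can force a definite amount of imprecision.

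For a single posterior, the classical theory is governed by amenability. Stone [6] showed that the right Haar posterior is a limit in probability of proper posteriors exactly when the group carries asymptotically invariant probabilities. For amenable groups this posterior cannot be made to lose a fixed positive amount [7], whereas for other groups it can [8, 9]. In these results, and in the recent work [10], approximation errors are averaged under the approximating prior. They are not controlled uniformly in $w$.

Walley's coherence also excludes losses that are positive everywhere without being bounded away from zero. Bets of this type have long been used to criticize standard procedures [11, 12]; see [13] for confidence sets designed to resist a related class of bets. For location parameters it is known that a little imprecision restores coherence [3], and that flat-prior posteriors can be approximated uniformly by proper ones [14]. To our knowledge, no criterion has been available for general groups.

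We obtain three results for the transitive models of Definition 2.1. First, an invariant inference that avoids sure loss always contains a proper-prior posterior, up to an expected error that is small uniformly in $w$ (Theorem 3.3). Second, if the group is compactly generated, exponential growth forces a positive lower bound on the imprecision. Under an exponential moment condition, subexponential growth makes the imprecision as small as we please (Theorem 4.1). Third, under the regularity and solvability assumptions of Section 5, we compute the exact asymptotic constant (Theorem 5.3). The lower bounds assume only invariance and avoidance of sure loss. The upper bounds are obtained with sets of proper priors.

**Notation** $\underline E$ and $\overline E$ are lower and upper expectations, and $E_w$, $P_w$ refer to the sampling distribution. We write $\rho(f)=\int f\,d\rho$, and $g\rho$ for the image of a measure $\rho$ under $g$. For probabilities, $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$. The standard normal density is $\gamma$, in any dimension, and $\Phi$ is its univariate distribution function.

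## 2. Invariance, Near-Ignorance and Sure Loss

Let $G$ be a locally compact second countable group with identity $e$ and left Haar measure $dg$. The measure of $A\subseteq G$ is $|A|$. The parameter space is $\mathscr W=G/K$ with $K$ compact, $o=eK$ is its base point, and $dw$ is the image of $dg$ under $g\mapsto go$. We fix a compact symmetric neighbourhood $U$ of $e$ with $KUK=U$.

**Definition 2.1.** Let $G$ act measurably on a standard Borel space $\mathscr Y$, preserving a $\sigma$-finite measure $\lambda$. A *transformation model* is a Borel family of probability densities $p(y|w)$ with respect to $\lambda$ such that:

**(M1)** $p(gy|gw)=p(y|w)$ for all $g,y,w$.

**(M2)** For each $y$, the function $p(y|\cdot)$ is positive and continuous, and $\int\sup_{w\in gC}p(y|w)\,dg<\infty$ for every compact $C\subseteq\mathscr W$.

The function $y\mapsto\int p(y|w)dw$ is finite, positive and invariant. Absorbing it into $\lambda$, we assume from now on that

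$$\int p(y|w)\,dw=1\quad\text{for all } y. \tag{1}$$

For a finite non-zero measure $\rho$ on $\mathscr W$, put $m_\rho(y)=\int p(y|w)\rho(dw)$ and let $\rho(\cdot|y)$ be the posterior. Let $\mathscr C$ be the set of continuous functions $\mathscr W\to[0,1]$ that are constant outside a compact set. It is separable in the uniform norm, and $\|Q-Q'\|=\sup_{f\in\mathscr C}(Q(f)-Q'(f))$.

**Definition 2.2.** An *inference* assigns to each $y$ a non-empty set $\mathscr Q_y$ of Borel probability measures on $\mathscr W$, such that $\overline E[f|y]=\sup_{Q\in\mathscr Q_y}Q(f)$ is Borel in $y$ for $f\in\mathscr C$. It is *invariant* if $\mathscr Q_{gy}=g\mathscr Q_y$. Its *imprecision* is

$$\Delta(y)=\sup_A\big(\overline P(A|y)-\underline P(A|y)\big)=\sup_{Q,Q'\in\mathscr Q_y}\|Q-Q'\|.$$

The posteriors may come from improper priors, from fiducial arguments or from any other rule.

**Definition 2.3.** An inference *incurs sure loss* if there is a bounded Borel function $f(w,y)$ with

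$$\underline E[f(\cdot,y)|y]>0\ \text{ for all } y,\qquad E_w[f(w,Y)]<0\ \text{ for all } w.$$

Otherwise it *avoids sure loss*.

In the first case the analyst strictly desires the gamble after every sample, although it is unfavourable at every parameter value. Walley's coherence [1, Ch. 7] excludes this.

Our constructions all have the following form.

**Lemma 2.4.** *Let $\Pi$ be a proper prior and $\mathscr M=\{g\Pi:g\in G\}$. The posteriors of $\mathscr M$ form an invariant inference that avoids sure loss. The prior upper expectation of $\mathscr M$ is $G$-invariant. It equals $\sup f$ for every bounded Borel $f$ such that each set $\{f>t\}$, $t<\sup f$, contains a translate of every compact set.*

*Proof.* By (M2), $p(y|\cdot)$ is bounded, so $(g\Pi)(f|y)$ is continuous in $g$ for $f\in\mathscr C$. This gives measurability, and invariance follows from (M1). A sure loss would have both a positive and a negative integral under $\Pi(dw)P_w(dy)$. For the last claim, translate into $\{f>t\}$ a compact set of $\Pi$-probability close to one. □

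Thus $\mathscr M$ has the invariance and near-ignorance properties of [4]. In a location-scale model, for example, every one-sided hypothesis on the location or on the scale has prior lower probability 0 and upper probability 1. Learning and convergence are governed by $\Delta$, which is the subject of the rest of the paper.

## 3. From Avoiding Sure Loss to Proper Priors

Throughout this section we fix a transformation model and an invariant inference that avoids sure loss. Let $\mathscr B$ be the convex set of Borel functions $f(w,y)$ with $|f|\le1$ and $\overline E[f(\cdot,y)|y]\le0$ for all $y$. Write $F_f(w)=E_w[f(w,Y)]$.

**Lemma 3.1.** *If $f\in\mathscr B$ and $F_f\ge0$ almost everywhere, then $F_f=0$ almost everywhere.*

*Proof.* For a probability density $\phi$ on $G$, put $f^\phi(w,y)=\int\phi(g)f(g^{-1}w,g^{-1}y)\,dg$. By invariance and Fubini's theorem, $f^\phi\in\mathscr B$ and

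$$F_{f^\phi}(ho)=\int\phi(hg)F_f(g^{-1}o)\,dg. \tag{2}$$

This is continuous in $h$. If the lemma fails and $\phi>0$, it is positive for every $h$. We may therefore assume that $F_f$ is continuous and positive, say $F_f\ge c>0$ on $Uo$.

By (M2) and $\sigma$-finiteness, there is a bounded Borel function $a>0$ on $\mathscr Y$ for which

$$\phi(g)=\int a(y)\sup_{w\in gUo}p(y|w)\,\lambda(dy)$$

is a probability density. For $g\in U$ we have $ho\in hgUo$, so $\phi(hg)\ge E_{ho}[a]$. Then (2) gives $F_{f^\phi}(w)\ge c|U|E_w[a]$ for all $w$. Hence $\frac12c|U|a-f^\phi$ is a sure loss, a contradiction. □

We measure the distance of the posterior of $\rho$ from the inference by

$$\delta_\rho(y)=\sup_{f\in\mathscr C}\big(\rho(f|y)-\overline E[f|y]\big)\in[0,1].$$

This is the least $\delta$ such that $\underline E[f|y]-\delta\le\rho(f|y)\le\overline E[f|y]+\delta$ for all $f\in\mathscr C$. Its unnormalized version

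$$R_\rho(y)=m_\rho(y)\delta_\rho(y)=\sup_{f\in\mathscr C}\int\big(f(w)-\overline E[f|y]\big)p(y|w)\,\rho(dw) \tag{3}$$

is sublinear in $\rho$ and satisfies $R_{g\rho}(y)=R_\rho(g^{-1}y)$. The next lemma is a separation argument in the tradition of Stein's admissibility criterion [15] and of [7].

**Lemma 3.2.** *For every $\eta>0$ there is a finite measure $\rho$ with $\rho(Uo)=1$ and $\int R_\rho\,d\lambda<\eta$.*

*Proof.* If $f_j\in\mathscr B$, then $\liminf f_j\in\mathscr B$ by Fatou's lemma. So $\mathscr B$ is closed in $L^2$ of any probability equivalent to $dw\otimes\lambda$. Being convex and uniformly bounded, it is weak\* compact in $L^\infty(dw\otimes\lambda)$.

The map $f\mapsto F_f$ is weak\* continuous. By Lemma 3.1, its image misses the weak\* closed convex set $\{F\in L^\infty(dw):F\ge\eta I_{Uo}\}$. We separate the two sets strictly by some $\xi\in L^1(dw)$. Since the second set is closed under adding non-negative functions, $\xi\ge0$, and

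$$\sup_{f\in\mathscr B}\int F_f\,\xi\,dw<\eta\int_{Uo}\xi\,dw. \tag{4}$$

Put $\rho=\xi\,dw$ and let $f_1=0,f_2,\dots$ be dense in $\mathscr C$. Let $i(y)$ be the first index among $1,\dots,N$ that maximizes the integral in (3). Then $f_{i(y)}(w)-\overline E[f_{i(y)}|y]$ belongs to $\mathscr B$. Letting $N\to\infty$ shows that the left side of (4) is at least $\int R_\rho\,d\lambda$. It remains to rescale $\rho$. □

The total error of $\rho$ is small, but far from $o$ it may be as large as the mass of $\rho$ itself. We repair this by placing translates of $\rho$ wherever the error lies, and then repeating the operation on the new errors. The idea of iterating one finite estimate over a homogeneous space goes back to Hammersley's work on percolation [16]. It is also related to Lyons' equality of branching number and growth rate for Cayley graphs [17].

**Theorem 3.3.** *In a transformation model, let an invariant inference avoid sure loss. For every $\varepsilon>0$ there is a proper prior $\Pi$ with full support such that*

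$$\sup_{w\in\mathscr W}E_w[\delta_\Pi(Y)]\le\varepsilon .$$

*Proof.* Put $C=U^2o$ and $q(y)=\min_{w\in C}p(y|w)>0$. For a finite measure $\sigma$ on $\mathscr W$, define two functions on $G$:

$$A_\sigma(g)=\int q(g^{-1}y)R_\sigma(y)\,\lambda(dy),\qquad B_\sigma(g)=\sigma(gC).$$

For a finite measure $\mu$ on $G$, write $\mu*\sigma=\int h\sigma\,\mu(dh)$ and $\mu*B(g)=\int B(h^{-1}g)\mu(dh)$. By (3) and invariance,

$$A_{\mu*\sigma}\le\mu*A_\sigma,\qquad B_{\mu*\sigma}=\mu*B_\sigma. \tag{5}$$

Fix $t>0$ and take $\rho$ from Lemma 3.2 with $\eta=t|U|/2$. Let $\mu$ have density

$$h\mapsto \frac{E_{ho}[R_\rho]}{t|U|}+\phi_0(h),$$

where $\phi_0>0$ has integral $1/2$. By (1), $\mu(G)<1$.

If $h\in gU$, then $q(g^{-1}y)\le p(y|ho)$. Also $h^{-1}gC\supseteq Uo$, so $B_\rho(h^{-1}g)\ge1$. Therefore

$$A_\rho(g)\le\frac1{|U|}\int_{gU}E_{ho}[R_\rho]\,dh\le t\mu(gU)\le t\,\mu*B_\rho(g).$$

Now set $\Pi=\sum_{j\ge0}\mu^{*j}*\rho$. This measure is finite because $\mu(G)<1$, and it has full support because $\phi_0>0$. By (5),

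$$A_\Pi\le\sum_{j\ge0}\mu^{*j}*A_\rho\le t\sum_{j\ge1}\mu^{*j}*B_\rho\le tB_\Pi .$$

Since $m_\Pi(y)\ge q(g^{-1}y)B_\Pi(g)$ and $B_\Pi(g)>0$, it follows that $\int q(y)^2\delta_\Pi(gy)\lambda(dy)\le t$ for all $g$. Hence, for any $N$,

$$E_{go}[\delta_\Pi(Y)]=E_o[\delta_\Pi(gY)]\le Nt+P_o\{p(Y|o)>Nq(Y)^2\}.$$

Choose $N$ large and then $t$ small. Normalizing $\Pi$ does not change $\delta_\Pi$. □

We write $\Pi_g=g^{-1}\Pi$ for the prior seen from $g$. The lower bounds below use the theorem in the following form.

**Corollary 3.4.** *Let $\lambda(D)>0$ and $\varepsilon>0$. There is a proper prior $\Pi$ with full support such that, for any $g_1,g_2,g_3\in G$, some $y\in D$ satisfies*

$$\|\Pi_{g_i}(\cdot|y)-\Pi_{g_j}(\cdot|y)\|\le\Delta(y)+\varepsilon\quad\text{for all } i,j.$$

*Proof.* Apply Theorem 3.3 with $\varepsilon P_o(D)/4$. Since $\delta_{\Pi_g}(y)=\delta_\Pi(gy)$, Markov's inequality gives $y\in D$ with $\sum_i\delta_{\Pi_{g_i}}(y)\le\varepsilon$. For $i\neq j$, the distance in question is at most $\Delta(y)+\delta_{\Pi_{g_i}}(y)+\delta_{\Pi_{g_j}}(y)$. □

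## 4. Imprecision and the Growth of the Group

Assume in this section that $U$ generates $G$. Put $U^0=K$ and define an invariant distance and a growth rate by

$$d_U(go,ho)=\min\{r:g^{-1}h\in U^r\},\qquad \omega=\limsup_{r\to\infty}\frac1r\log|U^r|.$$

The group has *exponential growth* if $\omega>0$ and *subexponential growth* if $\omega=0$. This does not depend on $U$.

**Theorem 4.1.** *Consider a transformation model with $G$ compactly generated.*

*(a) If $G$ has exponential growth, there is a Borel function $\Delta_0>0$ on $\mathscr Y$, depending only on the model, such that every invariant inference that avoids sure loss has $\Delta\ge\Delta_0$ almost everywhere.*

*(b) Suppose that $G$ has subexponential growth and that, for each $y$, $\int e^{a\,d_U(o,w)}p(y|w)dw<\infty$ for some $a>0$. Then there are proper priors $\Pi^c$, $c>0$, such that the sets $\{g\Pi^c:g\in G\}$ have imprecision $\Delta(y)=O(c)$ as $c\to0$, for each $y$.*

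*Under the moment condition in (b), the infimum of $E_w[\Delta(Y)]$ over invariant inferences that avoid sure loss is therefore zero if and only if $G$ has subexponential growth.*

*Proof.* (a) Choose a continuous compactly supported $\psi$ with $I_{Uo}\le\psi\le1$. Let $q(y)$ be the minimum of $p(y|\cdot)$ on $U\operatorname{supp}\psi$, and put

$$b(y)=\frac{1}{|U|\,q(y)}\int\sup_{w\in gUo}p(y|w)\,dg,\qquad \Delta_0(y)=\frac{\tanh(\omega/2)}{b(y)}.$$

Suppose the claim fails. Then there are $0<c<\omega$, $\varepsilon>0$ and a set $D$ of positive measure on which $b(\Delta+\varepsilon)\le\theta:=\tanh(c/2)$. Take $\Pi$ from Corollary 3.4 and define

$$M(g)=\Pi_g(\psi)=\int\psi(g^{-1}w)\,\Pi(dw).$$

This function is positive, continuous and vanishes at infinity. It is integrable, with integral $\int\psi(g^{-1}o)dg$. Let $g_0$ maximize it.

Each $w$ belongs to $gUo$ for a set of $g$ of measure at least $|U|$. Also $\Pi_{g_0}(gUo)\le M(g_0g)\le M(g_0)$. Hence

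$$m_{\Pi_{g_0}}(y)\le\frac1{|U|}\int\sup_{w\in gUo}p(y|w)\;\Pi_{g_0}(gUo)\,dg\le b(y)q(y)M(g_0). \tag{6}$$

Given $g\in G$, choose $y\in D$ at which the posteriors of $\Pi_g$ and $\Pi_{g_0}$ are within $\theta/b(y)$ of each other. For $u\in U$, the function $f_u(w)=q(y)\psi(u^{-1}w)/p(y|w)$ takes values in $[0,1]$, and

$$\Pi_h(f_u|y)=\frac{q(y)M(hu)}{m_{\Pi_h}(y)}\quad\text{for all } h\in G.$$

Put $s=\Pi_{g_0}(f_e|y)$. Then $s\ge1/b(y)$ by (6), and $\Pi_{g_0}(f_u|y)\le s$ by the choice of $g_0$. Thus

$$\frac{M(gu)}{M(g)}=\frac{\Pi_g(f_u|y)}{\Pi_g(f_e|y)}\le\frac{s+\theta s}{s-\theta s}=e^{c}.$$

This holds for all $g\in G$ and $u\in U$. As $U$ is symmetric, $M\ge M(e)e^{-cr}$ on $U^r$ for $r\ge1$. Integrability of $M$ then gives $\omega\le c$, a contradiction.

(b) Since $\omega=0$, the prior $\Pi^c(dw)\propto e^{-c\,d_U(o,w)}dw$ is proper for every $c>0$. Each translate has a density proportional to a function $r$ with $|\log r(w)|\le c\,d_U(o,w)$. Its posterior is within $\int|r(w)-1|\,p(y|w)\,dw$ of the probability $p(y|w)dw$. Therefore

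$$\Delta(y)\le2\int\big(e^{c\,d_U(o,w)}-1\big)p(y|w)\,dw=O(c).$$

The last statement follows from (a), (b), Lemma 2.4 and dominated convergence. □

A connected Lie group has subexponential growth exactly when all eigenvalues of all operators $\operatorname{ad}X$ are purely imaginary [18, 19]. So groups of translations, rigid motions and nilpotent groups fall under (b). The location-scale group falls under (a), although it is amenable. This holds for every error law and sample size for which (M2) is satisfied.

## 5. The Exact Asymptotic Imprecision

We now let $G$ be a Lie group and assume:

**(S)** A closed, connected, simply connected solvable subgroup $S\subseteq G$ acts simply transitively on $\mathscr W$.

We identify $\mathscr W$ with $S$, and the tangent space at $o$ with the Lie algebra $\mathfrak s$, of dimension $k$. Fix a $G$-invariant Riemannian metric, with norm $|\cdot|$ and distance $d$. In applications it is the Fisher information of one observation. The group $K$ acts on $\mathfrak s$ and on $\mathfrak s^*$ by isometries. Balls of radius $r$ have volume at most $Cr^ke^{Cr}$.

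By Lie's theorem, the real parts of the eigenvalues of $\operatorname{ad}v$ on $\mathfrak s$ are linear forms $\alpha_1(v),\dots,\alpha_k(v)$. We call them the *roots*, and put

$$Z=\sum_{i=1}^k[0,\alpha_i]\subset\mathfrak s^*,\qquad \mathbb L^*=\operatorname{conv}\bigcup_{u\in K}uZ,\qquad \kappa=\operatorname{diam}\mathbb L^*. \tag{7}$$

The zonotope $Z$ has support function $H(v)=\sum_i\max(\alpha_i(v),0)$.

The *score* of a positive function $M$ at $s\in S$ is the linear form $\ell_s(v)=\frac d{d\tau}\log M(s\exp\tau v)|_{\tau=0}$. The next two lemmas show that $Z$ describes the range of scores that a proper prior needs. We use the fact that connected Lie subgroups of $S$ are closed and simply connected [20, Sec. 3.18].

**Lemma 5.1.** *Let $M>0$ be a $C^1$ function on $S$, integrable for left Haar measure, with bounded scores. Then $\sup_s\ell_s(v)\ge H(v)$ for all $v\in\mathfrak s$.*

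*Proof.* Put $c=\sup_s\ell_s(v)$ and $a_\tau=\exp\tau v$. The generalized eigenspaces of $\operatorname{ad}v$ for eigenvalues with positive real part span a subalgebra. Let $N_v$ be the corresponding closed subgroup. Conjugation by $a_\tau$ multiplies its Haar measure by $e^{\tau H(v)}$.

Let $V$ be a compact symmetric neighbourhood of $e$ in $S$, and put $A_\tau=a_\tau(V\cap N_v)a_\tau^{-1}$. Take a maximal family of disjoint sets $x_iV$ with $x_i\in A_\tau$. The sets $x_i(V^2\cap N_v)$ cover $A_\tau$, so there are at least $c_1e^{\tau H(v)}$ of them. Thus $Va_\tau^{-1}V\supseteq a_\tau^{-1}A_\tau V$ has measure at least $c_2e^{\tau H(v)}$.

On this set $M\ge c_3e^{-c\tau}$ for $\tau\geq 0$, because right multiplication by an element of $V$ changes $\log M$ by a bounded amount. Integrability gives $c\ge H(v)$ as $\tau\to\infty$. □

**Lemma 5.2.** *For every $\varepsilon>0$ there is a proper prior on $S$ whose log-density with respect to left Haar measure is Lipschitz, with score within $\varepsilon$ of $Z$ almost everywhere.*

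The proof is given in Appendix A.

A sequence of transformation models $p_n$ on $G/K$ is called *regular* if there are $S$-equivariant Borel estimators $\hat w_n$ such that $L_n(s)=p_n(Y|\hat w_ns)/p_n(Y|\hat w_n)$ satisfies:

**(R1)** $L_n(\exp(z/\sqrt n))\to e^{-|z|^2/2}$ in probability, uniformly on compact subsets of $\mathfrak s$.

**(R2)** For some $a>0$, $\sup_sL_n(s)e^{a\sqrt n\,d(o,s)}$ is bounded in probability.

Both $L_n$ and the imprecision of an invariant inference are $S$-invariant functions of the sample. Their law does not depend on $w$, so we simply write $P$.

**Theorem 5.3.** *Assume (S), and consider a regular sequence of transformation models.*

*(a) If $t<\kappa/\sqrt{2\pi}$, every sequence of $G$-invariant inferences that avoid sure loss satisfies $P(\sqrt n\,\Delta_n\le t)\to0$.*

*(b) If $t>\kappa/\sqrt{2\pi}$, there is a proper prior $\Pi$, independent of $n$, such that the set $\{g\Pi:g\in G\}$ satisfies $P(\sqrt n\,\Delta_n\ge t)\to0$.*

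*Proof.* In each part, suppose that the probability stays away from zero along a subsequence. We can then shrink the events to $S$-invariant events of positive probability on which (R1) and (R2) hold with non-random bounds. Near $o$ we use the coordinate $z$ defined by $w=\exp(z/\sqrt n)$.

(a) Countably many translates of a ball cover $S$. So the part $D_n$ of our event on which $d(o,\hat w_n)\le1/n$ has positive measure. For $y\in D_n$, a constant multiple $\bar L_y$ of the likelihood satisfies, uniformly in $y$,

$$\bar L_y\to\gamma\ \text{ locally uniformly in } z,\qquad \bar L_y(w)\le Ce^{-a\sqrt n\,d(o,w)}. \tag{8}$$

Take $\Pi=\Pi^n$ from Corollary 3.4 with $D=D_n$ and $\varepsilon=1/n$. For any three group elements there is then $y\in D_n$ at which the corresponding posteriors are within $(t+o(1))/\sqrt n$ of each other. We call such a $y$ *good* for the three elements.

The diameter of a convex set is its largest width. So there are a unit vector $v$ and $u_1,u_2\in K$ with

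$$\kappa=H(u_1^{-1}v)+H(-u_2^{-1}v). \tag{9}$$

Fix a non-zero, smooth, compactly supported $\psi\ge0$ on $\mathfrak s$ with $|\partial_v\psi|\le\gamma$. Let $\psi_n$ be the function on $\mathscr W$ that equals $\psi(z)$ near $o$ and vanishes elsewhere. The function $M_n(g)=\Pi_g(\psi_n)$ is positive, smooth and vanishes at infinity. Let $g_n$ maximize it.

*Step 1: for any $y_n\in D_n$, the posterior $\Pi_{g_n}(\cdot|y_n)$ converges weakly to $\gamma(z)dz$.*

Put $\rho_n=\Pi_{g_n}/M_n(g_n)$. Every translate of $\psi_n$ has $\rho_n$-integral at most 1. Hence, for some $c>0$, all balls of radius $c/\sqrt n$ have uniformly bounded mass. Along a subsequence, $\rho_n$ converges vaguely in the coordinate $z$ to a measure $\rho$ with $\rho(\psi)=1$. Averaging over these balls and using (8) gives, for large $n$,

$$\int_{\sqrt n\,d(o,w)>r}\bar L_y\,d\rho_n\le Cn^{k/2}\int_{\sqrt n\,d(o,w)>r-c}e^{-a\sqrt n\,d(o,w)}dw\le C'e^{-ar/2}.$$

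So the posteriors converge to the probability proportional to $\gamma\rho$, whatever the choice of $y_n$.

For fixed $x\in\mathfrak s$, the same argument at $g_n\exp(x/\sqrt n)$ gives a limit proportional to $\gamma\,\rho(\cdot+x)$. Choosing $y_n$ good for these two elements shows that the limits agree. Thus $\rho(\cdot+x)=\chi(x)\rho$ for a positive multiplicative function $\chi$. As $\chi(x)=\rho(\psi(\cdot-x))\le1$, we have $\chi\equiv1$. So every subsequential limit $\rho$ is a multiple of Lebesgue measure, which proves the claim.

*Step 2: the scores of $M_n$.*

For $X$ in the Lie algebra of $G$, let $X^o\in\mathfrak s$ be the velocity of $\exp(\tau X)o$ at $\tau=0$. Put $\ell_g(X)=\frac d{d\tau}\log M_n(g\exp\tau X)|_{\tau=0}$. We have

$$\frac d{d\tau}\psi_n(\exp(-\tau X)w)\Big|_{\tau=0}=-\sqrt n\,\psi_{n,X}(w),\qquad \psi_{n,X}=\partial_{X^o}\psi(z)+O(n^{-1/2}),$$

and $\psi_{n,X}$ vanishes off the support of $\psi_n$. Consequently, for every $y\in D_n$,

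$$\ell_g(X)=-\frac{\sqrt n\;\Pi_g(\psi_{n,X}/\bar L_y\,|\,y)}{\Pi_g(\psi_n/\bar L_y\,|\,y)}. \tag{10}$$

Given $g,h\in G$, choose $y$ good for $g,h,g_n$. By Step 1, the denominators at all three points equal $\int\psi\,dz+o(1)$. The numerator at $g_n$ is zero, since $g_n$ is a maximizer. Any two of the three numerators differ by at most $2(t+o(1))\sup|\psi_{n,X}/\bar L_y|$. For each fixed $X$ we conclude, uniformly in $g$ and $h$, that:

- $\ell_g(X)=O(1)$;
- $\ell_g(X)=o(1)$ if $X^o=0$;
- $\ell_g(X)-\ell_h(X)\le 2t/\!\int\psi\,dz+o(1)$ if $X^o=v$.

The last estimate uses $|\partial_v\psi|\le\gamma$.

*Step 3: conclusion.*

For $u\in K$, the function $s\mapsto M_n(su^{-1})$ is integrable on $S$, with integral $\int_S\psi_n(us^{-1}o)ds$. Its score in direction $v'$ is $\ell_{su^{-1}}(\operatorname{Ad}(u)v')$, which is bounded. Put $X_1=\operatorname{Ad}(u_1)(u_1^{-1}v)$ and $X_2=-\operatorname{Ad}(u_2)(u_2^{-1}v)$, so that $X_1^o=v$ and $(X_1+X_2)^o=0$. Lemma 5.1, (9) and Step 2 give

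$$\kappa\le\sup_g\ell_g(X_1)+\sup_h\ell_h(X_2)\le\frac{2t}{\int\psi\,dz}+o(1).$$

Finally, let $z_1$ be the coordinate along $v$ and take $\psi(z)=\psi_2(z_\perp)\int_{|z_1|}^\infty\psi_1$. Here $0\le\psi_i\le\gamma$ are smooth and compactly supported, with $\psi_1$ supported in $(0,\infty)$. Then $\int\psi\,dz$ can be made arbitrarily close to $2\int_0^\infty x\gamma(x)dx=\sqrt{2/\pi}$. This gives $\kappa\le t\sqrt{2\pi}$, a contradiction.

(b) Take $\Pi$ from Lemma 5.2, with $\Lambda:=\kappa+2\varepsilon<t\sqrt{2\pi}$. For $g\in G$ and $s\in S$, write $g^{-1}s=s'u$ with $s'\in S$ and $u\in K$. The score of $g\Pi$ at $s$ is the score of $\Pi$ at $s'$ composed with $u$, so it lies within $\varepsilon$ of $\mathbb L^*$. Thus the log-densities of all translates are uniformly Lipschitz, and the difference of any two is $\Lambda$-Lipschitz.

Choose $y_n$ in our event; by invariance we may take $\hat w_n=o$. Let $Q_n,Q_n'$ be the posteriors of any two translates. By (R1), (R2) and the volume bound, $Q_n$ converges to $\gamma(z)dz$, and $Q_n(e^{a\sqrt n\,d(o,\cdot)/2})$ is bounded for large $n$.

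We have $dQ_n'/dQ_n\propto e^{\phi_n/\sqrt n}$, where $\phi_n(o)=0$ and $\phi_n$ is $\Lambda\sqrt n$-Lipschitz. Along a subsequence, $\phi_n$ converges locally uniformly in $z$ to a $\Lambda$-Lipschitz function $\phi$. The exponential moment bound justifies passing to the limit:

$$\sqrt n\,\|Q_n-Q_n'\|=\sqrt n\,Q_n\Big(\big(\tfrac{dQ_n'}{dQ_n}-1\big)^+\Big)\to\int\Big(\phi-\int\phi\gamma\Big)^+\gamma\,dz.$$

By the Gaussian isoperimetric inequality [21], the law of $\phi$ under $\gamma$ is that of $T(\zeta)$, where $\zeta\sim N(0,1)$ and $T$ is non-decreasing and $\Lambda$-Lipschitz. The limit equals $\operatorname{Cov}(T(\zeta),I_J(\zeta))$ for an upper half-line $J$. Since $\Lambda x-T(x)$ is non-decreasing, it is at most $\Lambda\operatorname{Cov}(\zeta,I_J(\zeta))\le\Lambda/\sqrt{2\pi}$. Hence $\limsup\sqrt n\,\Delta_n(y_n)<t$, a contradiction. □

Under its assumptions, Theorem 5.3 has two consequences:

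- The least imprecision is $\kappa/\sqrt{2\pi n}$ to first order. It depends on the model only through the group action and the metric.
- Nothing is lost, to first order, by also requiring Bayes' rule, proper priors and near-ignorance in the sense of Lemma 2.4. The sets in (b) learn and converge in the sense that $\Delta_n\to0$ in probability.

The likelihood assumptions hold automatically in the setting of [4] when the symmetries are transitive.

**Corollary 5.4.** *Consider a regular minimal exponential family. Let $G$ be a closed group of affine maps of the sufficient statistic that permutes the family transitively. For large $n$, the sample mean is a transformation model satisfying the moment condition of Theorem 4.1. If (S) holds, the sequence is regular for the Fisher metric.*

*Proof.* A stabilizer preserves a mean and a covariance matrix, so it is compact. The probability that the sample mean lies in the open mean space does not depend on $w$. By completeness it is 0 or 1, and it is 1 for large $n$ by the law of large numbers. The density is then $e^{-n\mathrm{KL}(\hat w_n,w)}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence and $\hat w_n$ is the maximum likelihood estimator. The dominating measure $e^{n\mathrm{KL}(\hat w_n,w)}P_w$ does not depend on $w$, and so is invariant.

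By invariance, the norm of the gradient of $\mathrm{KL}(o,\cdot)$ at $go$ is the Mahalanobis distance, for the covariance at $o$, between the means at $g^{-1}o$ and $o$. It is at least some $c>0$ when $d(o,go)\ge1$. Following the gradient downwards in the complete Fisher metric gives $d(o,w)\le1+\mathrm{KL}(o,w)/c$. With Taylor's formula at $o$, we obtain

$$\mathrm{KL}(o,w)\ge c'\min\{d(o,w),d(o,w)^2\}. \tag{11}$$

Since $\mathscr W$ is connected, $G$ is compactly generated and $d_U\le C(1+d)$. Now (11) and the volume bound give (M2) and the moment condition for large $n$. Also, (11) gives (R2) and Taylor's formula gives (R1). □

## 6. Comparison with Other Models of Prior Ignorance

### 6.1 *The Conjugate Near-Ignorance Model*

For a normal mean with known covariance, a linear change of coordinates reduces the sample mean to $Y\sim N_k(w,I)$. The model of [4] then gives the translation-invariant inference

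$$\mathscr Q_y=\{N_k(y+\ell,I):\ell\in\mathbb L\}. \tag{12}$$

**Theorem 6.1.** *If $k=1$ and $\mathbb L$ is a neighbourhood of 0, the inference (12) avoids sure loss. If $k\ge2$, it incurs sure loss for every non-empty $\mathbb L$.*

*Proof.* Let $k=1$ and suppose that $f$, with $|f|\le1$, is a sure loss. For small $c>0$, compare the prior $e^{-c|w|}$ with $e^{-c\operatorname{sgn}(y)w}$, under which the posterior expectation of $f$ is positive. This gives

$$\int e^{-c|w|}E_w[f(w,Y)]\,dw\ge-\iint_{wy<0}2\sinh(c|w|)\gamma(y-w)\,dw\,dy.$$

As $c\downarrow0$ the right side tends to 0, while the left side is negative and decreases. This is a contradiction.

For $k\ge2$ we bet on the first two coordinates only. Let $A$ be the event that the line through the origin and $y$ passes within distance 1 of $w$; for $y=0$, use a fixed line. Given $y$, this is a strip of width 2, so $\overline P(A|y)\le\beta:=2\Phi(1)-1$.

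If $|w|\le1$, then $P_w(A)=1$. If $|w|>1$, draw the two tangents from the origin to the unit disc around $w$. Each bounds a half-plane that contains the disc and has probability $\Phi(1)$. The event $A$ occurs when $Y\ne0$ lies in both, so $P_w(A)\ge\beta$. Thus $I_A-\beta$ violates the conclusion of Lemma 3.1. □

So for $k\ge2$, enlarging $\mathbb L$ does not restore coherence. Theorem 4.1(b) does restore it, with arbitrarily small imprecision, by giving up conjugacy.

### 6.2 *The Bounded Derivative Model*

The priors in Theorem 4.1(b) are the group version of Walley's bounded derivative priors on the line [3], and that half of the theorem follows his idea. Part (a) shows that when this construction cannot be made arbitrarily precise because the group grows exponentially, no other construction can. In [3] and [4] the scores range over a neighbourhood of the origin. Lemmas 5.1 and 5.2 explain this: for a commutative group $Z=\{0\}$, and for a solvable group $Z$ takes the place of the origin.

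## 7. Some Examples

### 7.1 *Linear Regression and the One-Sample Problem*

Let $Y=A\beta+\sigma\epsilon$, with $q$ coefficients and standard normal errors. Assume that $V_n=A^TA/n$ has a positive definite limit. Here $G=S=\mathbb R^q\rtimes\mathbb R^+$ and

$$-\frac1n\log L_n(\beta,\sigma)=\log\sigma+\frac{1+\beta^TV_n\beta}{2\sigma^2}-\frac12 .$$

This is the one-sample normal divergence at mean $(\beta^TV_n\beta)^{1/2}$, so (11) gives regularity. The non-zero roots are $q$ copies of $d\log\sigma$, which has norm $1/\sqrt2$. The least imprecision is therefore, to first order,

$$\frac{q}{2\sqrt{\pi n}} .$$

The endpoints of $Z$ are the scores of Jeffreys' prior $\sigma^{-q-1}$ and of the right Haar prior $\sigma^{-1}$. Thus an invariant inference that avoids sure loss must be, asymptotically, at least as imprecise as one that refuses to choose between these two priors. The relevant subsets for Student's intervals [11] are an early sign of this obstruction for $q=1$.

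For any other error law giving a regular sequence, the constant is $\kappa=q\,|d\log\sigma|$, computed in the corresponding metric.

### 7.2 *A Model with a Single Haar Prior*

Observe $n$ independent pairs with independent components $N(\beta_1,\sigma^2)$ and $N(\beta_2,\sigma^{-2})$. Translations and the maps $(y_1,y_2)\mapsto(ay_1,y_2/a)$, $a>0$, generate an amenable group whose left and right Haar measures coincide. We have

$$-\log L_n=\frac{nr_n}{2}\Big[(\sigma-\sigma^{-1})^2+\beta_1^2\sigma^{-2}+\beta_2^2\sigma^2\Big],$$

where $r_n\to1$ is the product of the two sample standard deviations. The bracket is at least $d(o,w)^2/2$, so the sequence is regular.

The non-zero roots are $\pm d\log\sigma$, of norm $1/2$. Hence $\kappa=1$, and the least imprecision is $1/\sqrt{2\pi n}$ to first order. Imprecision is necessary here even though the two classical invariant priors agree.

## 8. Conclusions

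For transitive transformation models, avoiding sure loss ties an invariant inference to a proper prior, uniformly over the parameter space. A proper prior has to decay as fast as the group grows, and invariance turns this decay into posterior imprecision. This is why growth takes the place of amenability. Under (S), (R1) and (R2), the roots of the Lie algebra determine the exact first-order amount.

Two problems remain: (1) the extension to non-transitive actions, which include many generalized linear models; (2) the exact constant when (S) fails, for instance when the parameter space is itself a non-compact semisimple group.

## Appendix A. Proof of Lemma 5.2

The covering argument below is modelled on Bowen's computation of the entropy of group endomorphisms [22]. Volume entropy formulas involving the positive parts of the roots were obtained for the group Sol by Schwartz and Kopczyński [23], and for diagonal groups $\mathbb R^N\rtimes\mathbb R$ by García-Lara [24].

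Give a piecewise $C^1$ path in $S$, with left-translated velocity $v(\tau)$, the cost $\int(H(-v)+\varepsilon|v|)\,d\tau$. Let $\Gamma(s)$ be the infimum of the costs of paths from $e$ to $s$. Then $\Gamma$ is Lipschitz and

$$\Gamma(s\exp(-\tau v))\le\Gamma(s)+\tau(H(v)+\varepsilon|v|),\qquad \tau\geq0.$$

So the score of $e^{-\Gamma}$ satisfies $\ell_s(v)\le H(v)+\varepsilon|v|$ wherever it exists. This means that it lies within $\varepsilon$ of $Z$. It remains to show that $e^{-\Gamma}$ is integrable.

Let $N$ be the closed, simply connected nilpotent subgroup with Lie algebra $\mathfrak n=[\mathfrak s,\mathfrak s]$. Write $s\mapsto\bar s$ for the projection onto $S/N\cong\mathbb R^l$, and choose a continuous section $\sigma$ with $\sigma(0)=e$. The roots vanish on $\mathfrak n$, so $H$ is a sublinear function on $\mathbb R^l$. Below, $C$ denotes constants that depend only on $S$, its metric and this identification.

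*Claim.* For every finite $J\subset\mathbb Z^l$ and compact $N_0\subset N$, there is a compact $W\subset N$ containing $e$ with the following property. For each $j\in J$, the set $\sigma(j)^{-1}W\sigma(j)N_0$ is covered by at most $Ce^{H(-j)}$ left translates of $W$ in $N$.

To prove this, take a chain $0=\mathfrak n_0\subset\dots\subset\mathfrak n_m=\mathfrak n$ of ideals of $\mathfrak s$ with irreducible quotients. By Lie's theorem, each quotient has dimension 1 or 2, and $\mathfrak n$ acts trivially on it. In a suitable Euclidean norm, $\operatorname{Ad}(s)$ acts on the quotient as a similarity of ratio $e^{\alpha(\bar s)}$, where $\alpha$ is the corresponding root. These account for all non-zero roots, with multiplicity.

Identify the quotients with complements $E_i$ of $\mathfrak n_{i-1}$ in $\mathfrak n_i$. For $R\ge1$, put

$$\Big|\sum_i x_i\Big|_R=\max_iR^{-3^{m-i}}|x_i|,\qquad x_i\in E_i .$$

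Since $[E_i,E_{i'}]\subseteq\mathfrak n_{\min(i,i')-1}$, we have $|[x,x']|_R\le CR^{-1}|x|_R|x'|_R$. As $R\to\infty$, the following hold in the norm $|\cdot|_R$:

- By the Campbell–Hausdorff formula, $\log(\exp x\exp x')=x+x'+o(1)$ uniformly on bounded sets.
- The set $\log N_0$ shrinks to 0.
- For $j\in J$, the operator $\operatorname{Ad}\sigma(j)^{-1}$ differs from its block diagonal part by $o(1)$.

Let $B_R$ be the unit ball and $W=\exp B_R$. For large $R$, the logarithm of $\sigma(j)^{-1}W\sigma(j)N_0$ lies in a product of balls in the $E_i$, with rescaled radii $e^{-\alpha(j)}+1$. This product is covered by at most

$$C\prod_{i=1}^k\max(1,e^{-\alpha_i(j)})=Ce^{H(-j)}$$

sets $x+\frac12B_R$, with $|x|_R$ bounded independently of $R$. For large $R$ we have $\exp(x+\frac12B_R)\subseteq\exp(x)W$. This proves the claim.

Now fix $T\ge1$ and put $I=[0,1]^l$. For $b\in I$ and $x\in S$ with $d(e,x)\le T$, write $b+\bar x=j+b'$ with $j\in\mathbb Z^l$ and $b'\in I$. Then

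$$\sigma(b)x=\sigma(j)\,n_0\,\sigma(b').$$

Here $j$ lies in a set $J$ of at most $CT^l$ points, and $n_0$ lies in a compact set $N_0\subset N$. Take $W$ from the claim and put $\Omega=W\sigma(I)$, which contains $e$. For $n_1\in W$,

$$n_1\sigma(b)x=\sigma(j)\big[\sigma(j)^{-1}n_1\sigma(j)n_0\big]\sigma(b').$$

The claim therefore provides a finite set $F\subset S$ with

$$\sum_{f\in F}e^{-H(-\bar f)}\le CT^l$$

and the following property. Whenever $s\in\Omega$ and $d(e,x)\le T$, there is $f\in F$ with $sx\in f\Omega$ and $H(-\bar x)\ge H(-\bar f)-C$.

Cut a path from $e$ into $r\ge1$ pieces of length at most $T$, all but the last of length exactly $T$. By induction, it ends in some set $f_1\cdots f_r\Omega$ with $f_i\in F$. By sublinearity of $H$, its cost is at least $\sum_i(H(-\bar f_i)-C)+\varepsilon(r-1)T$. Summing over $r$ and over the $f_i$, and using left invariance of the measure $ds$, we obtain

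$$\int_Se^{-\Gamma(s)}ds\le e^{\varepsilon T}\Big(\int_\Omega ds\Big)\sum_{r\ge1}\big(CT^le^{-\varepsilon T}\big)^r .$$

The constant $C$ does not depend on $T$, so the series converges for large $T$. □
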